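# Coupled Spikes Beyond Fixed Rank: Empirical Response, Optimal Rates, and Outlier Escape

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent adds to a random weight matrix an update computed from that same matrix. Lauditi, Pehlevan and Bordelon used a path integral to derive a determinant equation for the resulting spectral outliers, assuming a fixed number $S$ of spikes generated by elementwise dynamics. For Gaussian initialization at width $N$, we prove that the equation holds for every causal rule and every $S=o(N)$, once the response is defined from the overlaps of the trajectory itself. Outliers are located to within $O(\sqrt{(S+\log N)/N})$, up to the bulk edge and with no assumption on the size or spacing of the spikes. This rate is attained, so the range $S=o(N)$ cannot be enlarged. At fixed rank we recover the deterministic prediction. For $\mu$P networks trained for a fixed number of steps, we show that this prediction holds uniformly over all batch sizes. Finally, we find the exact escape threshold for coupled spikes in square matrices: after $r$ rounds of interaction with the initialization, the critical update norm is $4\sin^2\frac{\pi}{4r+2}$ times the classical one.

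## 1 Introduction

The singular values of a trained weight matrix often form a Marchenko–Pastur (MP) bulk together with some outliers. When a low-rank update is independent of the initialization, the outliers follow the **BBP transition** [2, 3]: they appear once the update exceeds a critical strength. Learned updates are not independent of the initialization, because every forward and backward pass multiplies by it.

Lauditi, Pehlevan and Bordelon [1, Result 1] account for this dependence through a two-level dynamical mean field theory (DMFT). Their outliers are the zeros of a $4S\times4S$ determinant built from correlation and response functions. The derivation is formal, holds $S$ fixed as $N\to\infty$, and requires each spike to be an elementwise function of the dynamical fields. For SGD, $S$ is the batch size times the number of steps, so fixing it is a strong restriction.

**How far does the outlier equation reach?** We show that it needs only causality and $S=o(N)$. The main observation is that a response matrix can be read off a single trajectory, without derivatives or a mean field limit. After the spikes are orthonormalized in time order, it is the triangular part of the initial matrix restricted to their span. For every rule, this matrix is close to a contraction after scaling, and it determines how the spikes couple to the bulk.

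We prove the following.

- The outlier equation holds for arbitrary causal spikes with error $O(\sqrt{(S+\log N)/N})$. It covers both sides of the bulk and also describes the singular vectors. The rate is optimal for $S\gg\log N$ (Result 1).
- At fixed rank, this yields the deterministic equation of [1] for smooth causal dynamics, including degenerate correlations. For Lipschitz elementwise rules, sub-Gaussian initialization is allowed (Result 2).
- For deep $\mu$P networks trained for a fixed number of steps, the deterministic equation gives the upper outliers at every batch size, including $S\gg N$ (Result 3).
- We determine the largest outlier that an update of given norm can produce after $r$ rounds, and with it the sharp escape threshold (Result 4).

### 1.1 Related Works

**Independent Spikes.** Benaych-Georges and Nadakuditi [3] treat rectangular deformations of fixed rank. Huang [4] and Shmalo [5] reach rank $o(N)$, and we borrow their method of counting outliers by inertia. These results need the noise resolvent to be asymptotically scalar on the left and right spike subspaces. Coupled spikes generally violate this condition. Independent spikes of extensive rank are studied in [6].

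**Spectra Along Training.** The closest work is [1]. The closest rigorous work we know is by Montanari and Wang [7], who combine Gaussian conditioning with DMFT to locate Hessian outliers after a fixed number of gradient steps. Dynamical BBP transitions in specific learning models appear in [8, 9].

**Mean Field Limits.** The training DMFT for deep networks is developed in [10], and rigorous limits of this kind are given in [11, 12]. We use those limits only in Results 2 and 3.

**Adaptive Queries and Tridiagonal Models.** Gaussian conditioning comes from [13], and completing innovations with independent noise comes from [14]. The limits of adaptive matrix-vector algorithms are studied in [15]. We also use block tridiagonalization of Gaussian matrices [16] and the dilation of nilpotent contractions in [17]. The factorization (8) below is a finite version of Voiculescu's representation of a semicircular element as a shift plus its adjoint [18].

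## 2 Results

### 2.1 Causal Spikes and Their Response

Let $W(0)\in\mathbb R^{N_1\times N_0}$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries, with $N_0=N$ and $N_1=\alpha N$. The model of [1] is
$$W(S)=W(0)+N_0^{-1/2}\sum_{t=1}^S g(t)\phi(t)^\top .$$
Put $X=W(0)/\sqrt{N_1}$. Let $\Gamma$ and $\Phi$ have columns $g(t)/\sqrt{N_1}$ and $\phi(t)/\sqrt{N_0}$. Then $W(S)/\sqrt{N_1}=X+\Gamma\Phi^\top$, and the correlations are $C^g=\Gamma^\top\Gamma$ and $C^\phi=\Phi^\top\Phi$.

**Causal Condition.** The two lists $(g(t))$ and $(\phi(t))$ are interleaved in a fixed order. Each vector is a measurable function of side information independent of $X$ and of the products $X\phi$, $X^\top g$ of earlier vectors.

We call any such scheme a *causal rule*. It may depend on $N$, and it need not be continuous or elementwise.

Apply Gram–Schmidt to each list to obtain $U=(u_1,\dots,u_S)$ from the $g$'s and $V=(v_1,\dots,v_S)$ from the $\phi$'s. If a vector is already in the current span, insert a new orthogonal unit vector chosen from its predecessors. Split the compression of $X$ according to time order:
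$$U^\top XV=K^g+K^{\phi\top},\qquad K^g_{ij}=u_i^\top Xv_j\,\mathbf 1\{v_j\text{ precedes }u_i\}. \tag{1}$$

An *update* is any matrix $\Delta$ with $\Delta=UU^\top\Delta VV^\top$. Examples are $\Gamma\Phi^\top$ and its partial sums. We write $Y=X+\Delta$ and $E=U^\top YV$, and denote the singular values of $Y$ by $s_1(Y)\ge s_2(Y)\ge\cdots$.

Set $a_0=\sigma^2/\alpha$ and $a_1=\sigma^2$. The MP bulk is $\mathcal I=[s_-,s_+]$, with $s_\pm=|\sqrt{a_1}\pm\sqrt{a_0}|$. Let $\Sigma=\mathcal I\cup(-\mathcal I)\cup\{0\}$. For $s\notin\Sigma$, define $\mu,m_0,m_1$ by
$$s^2=\frac{(\mu+a_0)(\mu+a_1)}{\mu},\quad |\mu|>\sqrt{a_0a_1},\qquad m_0=\frac{\mu+a_1}{s\mu},\quad m_1=\frac{\mu+a_0}{s\mu}. \tag{2}$$
The functions $m_0,m_1$ are the Stieltjes transforms of the symmetrized MP singular value laws on the two sides. They satisfy
$$m_0^{-1}=s-a_1m_1,\qquad m_1^{-1}=s-a_0m_0,\qquad m_0m_1=1/\mu.$$
The transform used in [1] is $\mathcal G(s^2)=m_0/s$.

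Our outlier matrix is symmetric, of size $2S\times2S$:
$$B(s)=\begin{pmatrix}m_1^{-1}I+m_0K^{\phi\top}K^\phi&-E\\-E^\top&m_0^{-1}I+m_1K^{g\top}K^g\end{pmatrix}. \tag{3}$$
The matrix of [1] is
$$A(z)=\begin{pmatrix}\mathcal G^{-1}I&0&-(a_0R^\phi+C^\phi)&-a_1C^\phi\\0&\mathcal G^{-1}I&-R^{\phi\top}&-a_1R^{\phi\top}\\-(a_1R^g+C^g)&-a_0C^g&(1-a_0\mathcal G)I&0\\-R^{g\top}&-a_0R^{g\top}&0&(1-a_0\mathcal G)I\end{pmatrix}.$$
Call $(R^g,R^\phi)$ *causal* if $R^g(t,t')=0$ unless $\phi(t')$ precedes $g(t)$, and $R^\phi(t,t')=0$ unless $g(t')$ precedes $\phi(t)$.

> **Lemma 1: Response Without Derivatives.** If $C^g$ and $C^\phi$ are invertible, exactly one causal pair solves
> $$\Gamma^\top X\Phi=a_1R^gC^\phi+a_0C^gR^{\phi\top}. \tag{4}$$
> For this pair and $\Delta=\Gamma\Phi^\top$,
> $$\det A(s^2)=\mu^{S}\det B(s).$$

We call the solution the *empirical response*. In DMFT, (4) is a consequence of Stein's lemma. Here it serves as a definition. The proof is in Appendix A.

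### 2.2 Outliers at Every Sublinear Rank

> **Result 1: Outlier Law for Arbitrary Causal Spikes.** Fix $\alpha,\sigma,\kappa>0$ and put
> $$\varepsilon=\sqrt{(S+\log N)/N}.$$
> There are $C,c>0$, depending only on $\alpha,\sigma,\kappa$, with the following property. For every causal rule with $\varepsilon\le c$, with probability at least $1-N^{-10}$, statements (a)–(c) hold for all updates simultaneously.
>
> **(a) Upper outliers.** Let $\lambda_1\ge\lambda_2\ge\cdots$ list the zeros of $\det B$ in $(s_++\varepsilon,\infty)$ with multiplicity, and continue the list with $s_+$. Then
> $$\max_k\big|\max(s_k(Y),s_+)-\lambda_k\big|\le3C\varepsilon .$$
>
> **(b) Both sides of the bulk.** Let $n(s)$ be the number of negative eigenvalues of $B(s)$, increased by $\min(N_0,N_1)-S$ when $s<s_-$. For $s\ge\kappa$ with $\operatorname{dist}(s,\mathcal I)\ge2C\varepsilon$,
> $$n(s+C\varepsilon)\le\#\{k:s_k(Y)>s\}\le n(s-C\varepsilon).$$
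> On the intervals involved, $n$ changes only at zeros of $\det B$, where it drops by the multiplicity.
>
> **(c) Singular vectors.** Let $\psi_1,\psi_0$ be unit left and right singular vectors of $Y$, paired at a singular value $s$ with $\operatorname{dist}(s,\Sigma)\ge2\kappa$. Then $b=(U^\top\psi_1,V^\top\psi_0)/\sqrt2$ satisfies
> $$\|B(s)b\|\le C\varepsilon,\qquad |b^\top B'(s)b-1|\le C\sqrt\varepsilon .$$
>
> **Sharpness.** Let $\alpha=\sigma=1$. There is $c_0>0$ such that, whenever $\log N\ll S\le c_0N$, some causal rule with $C^g=C^\phi=2I$ and $\Delta=\Gamma\Phi^\top$ has $s_1(Y)\ge\lambda_1+c_0\sqrt{S/N}$ with probability tending to one.

The proof is in Appendices B and C. By Lemma 1, the equation $\det A(z)=0$ is asymptotically exact for all causal rules precisely when $S=o(N)$. In that range the bulk remains MP, by interlacing. Since one event covers all updates, the result follows the outliers along the whole training trajectory.

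**One Eigenproblem Gives All Outliers.** Put $G^g=K^{g\top}K^g$ and $G^\phi=K^{\phi\top}K^\phi$. Rescaling the blocks of (3), and then adding $E$ times the second block row to the first, gives
$$\mu^S\det B=\det\begin{pmatrix}\mu+G^\phi&-\mu E\\-E^\top&\mu+G^g\end{pmatrix}=\det(\mu-\mathbb M),\qquad \mathbb M=\begin{pmatrix}EE^\top-G^\phi&-EG^g\\E^\top&-G^g\end{pmatrix}.$$
The predicted outliers are therefore the images under (2) of the real eigenvalues of $\mathbb M$ with $|\mu|>\sqrt{a_0a_1}$ and $s^2>0$. No scan over $z$ is needed.

With zero response, the nonzero eigenvalues are the squared spike strengths, and (2) is the formula of [3]. Coupling can make eigenvalues negative, which is how outliers arise below the bulk.

### 2.3 The Deterministic Limit at Fixed Rank

A *smooth program* starts from independent Gaussian vectors and matrices, including $X$, and performs a fixed finite sequence of operations of three kinds:

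- multiplication by one of the matrices (entry variance proportional to $1/N$) or its transpose;
- entrywise application of a $C^1$ function of earlier vectors and scalars, with polynomially bounded gradient;
- averaging the entries of a vector.

Let the $\phi(t)$ and $g(t)$ be the vectors multiplied by $X$ and $X^\top$. Set $\chi(t)=N_0^{-1/2}W(0)\phi(t)$ and $\xi(t)=N_0^{1/2}N_1^{-1}W(0)^\top g(t)$.

We use the Tensor Programs master theorem [11]. It states that averages of pseudo-Lipschitz functions of the program's vectors converge almost surely to expectations in a single-site process. In this process,
$$\chi=u^\chi+a_0R^\phi g,\quad \xi=u^\xi+a_1R^g\phi,\qquad R^g=\mathbb E\frac{\partial g}{\partial u^\chi},\quad R^\phi=\mathbb E\frac{\partial\phi}{\partial u^\xi}. \tag{5}$$
Here $u^\chi\sim\mathcal N(0,a_1C^\phi)$ and $u^\xi\sim\mathcal N(0,a_0C^g)$ are independent of each other and of the other Gaussian sources, with $C^g=\mathbb E\,gg^\top$ and $C^\phi=\mathbb E\,\phi\phi^\top$. These are the DMFT equations of [1].

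For any matrix $F$, write $\widehat F=\begin{pmatrix}0&F\\F^\top&0\end{pmatrix}$. Define
$$M=\begin{pmatrix}m_1I&0\\0&m_0I\end{pmatrix},\qquad \mathcal C=\begin{pmatrix}C^g&0\\0&C^\phi\end{pmatrix},\qquad \mathcal R=\begin{pmatrix}0&a_1R^g\\a_0R^\phi&0\end{pmatrix},$$
$$H(s)=(M^{-1}-\mathcal R)^{-1}\,\mathcal C M^{-1}\,(M^{-1}-\mathcal R^\top)^{-1}. \tag{6}$$

> **Result 2: The DMFT Outlier Equation.** For a smooth program, let $Y=X+\Gamma\Theta\Phi^\top$, where the entries of $\Theta$ are scalars of the program. Form $\mathcal D(s)=\det(I-\widehat\Theta H(s))$ from the limiting quantities. Consider a compact interval in $(0,\infty)\setminus\mathcal I$ whose endpoints are not zeros of $\mathcal D$. With probability tending to one, it contains as many singular values of $Y$ as zeros of $\mathcal D$, counted with multiplicity.
>
> For $\Theta=I$, we have $\det A(s^2)=\mu^{2S}\mathcal D(s)$. If moreover each $\phi(t)$, respectively $g(t)$, is an elementwise function with bounded gradient of Gaussian side information and earlier $\xi$'s, respectively $\chi$'s, then the conclusion also holds for i.i.d. centered sub-Gaussian entries of variance $\sigma^2$.

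The correlations may be singular. The proof is in Appendix D.

## 3 Feature Learning Networks Beyond Fixed Batch Size and Time

Consider the width-$N$ $\mu$P network
$$h^1=\frac{W^0x}{\sqrt D},\qquad h^{\ell+1}=Y^\ell\varphi(h^\ell),\qquad f=\frac{w\cdot\varphi(h^L)}{\gamma N},\qquad Y^\ell=\frac{W^\ell}{\sqrt N},$$
with independent $\mathcal N(0,\sigma^2)$ initial weights. The backward pass is
$$z^L=w,\qquad g^\ell=\varphi'(h^\ell)\odot z^\ell,\qquad z^\ell=Y^{\ell\top}g^{\ell+1}.$$
Let $\varrho$ be minus the derivative of the loss in $f$. One SGD step adds to $W^0$, $Y^\ell$ and $w$ the minibatch averages of
$$\frac{\eta\gamma}{\sqrt D}\,\varrho\,g^1x^\top,\qquad \frac{\eta\gamma}{N}\,\varrho\,g^{\ell+1}\varphi(h^\ell)^\top,\qquad \eta\gamma\,\varrho\,\varphi(h^L). \tag{7}$$

> **Lemma 2: Training Is a Causal Rule.** Suppose the data are independent of the initialization. For each hidden matrix $Y^\ell$, running $T$ steps at batch size $n_B$ is a causal rule with $S=n_BT$, and $Y^\ell(t)-Y^\ell(0)$ is an update for every $t\le T$. For a linear network with $n_{\rm out}$ outputs, one can take $S=n_{\rm out}T$ at any batch size.

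Thus Result 1 applies whenever $n_BT=o(N)$, or $n_{\rm out}T=o(N)$ in the linear case. Its constants do not depend on the depth, input dimension, activation, loss or learning rate. In particular, training need not be stable.

**Batches Larger Than the Width.** The sharpness example in Result 1 uses spikes that are mutually orthogonal. Network features vary continuously with the input, and this lets the deterministic theory go further.

> **Result 3: Deterministic Outliers at Every Batch Size.** Fix $L,D,T,\eta,\gamma$. Use the square loss, examples in a fixed compact set, and $\varphi\in C^2$ with $\varphi'$ and $\varphi''$ bounded. For a sequence $\mathcal B$ of $T$ minibatches, let $\lambda_1^{\mathcal B}\ge\lambda_2^{\mathcal B}\ge\cdots$ be the zeros above $2\sigma$ of its DMFT determinant $\mathcal D$ for layer $\ell$, continued with $2\sigma$. Then, in probability,
> $$\sup_{\mathcal B}\ \max_k\big|\max\big(s_k(Y^\ell(T)),2\sigma\big)-\lambda_k^{\mathcal B}\big|\longrightarrow0 .$$
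> The supremum runs over minibatches of all sizes.

Both statements are proved in Appendix E.

## 4 The Sharp Threshold for Outlier Escape

Take $\alpha=1$ and, by scaling, $\sigma=1$. The bulk edge is $2$, and $m_0=m_1=m(s)=(s-\sqrt{s^2-4})/2$. Independent spikes escape only when $\|\Delta\|>1$. Coupled spikes can escape at a smaller norm, and we now determine how much smaller.

A causal rule has *$r$ rounds* if its vectors form $r$ fixed consecutive groups, each depending only on the side information and the products from earlier groups. Let $J$ be the $r\times r$ shift, with $Je_j=e_{j+1}$ and $Je_r=0$. For $s\ge2$, set
$$F_r(s)=\lambda_{\min}\big(sI-J-J^\top-m(s)e_re_r^\top\big),\qquad \theta_r=4\sin^2\frac{\pi}{4r+2}.$$
The function $F_r$ increases from $\theta_r$ to infinity. Define $\Lambda_r(\theta)=2$ for $\theta\le\theta_r$, and $\Lambda_r(\theta)=F_r^{-1}(\theta)$ otherwise.

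> **Result 4: BBP Threshold After $r$ Rounds.** For every $r$-round rule with $\varepsilon\le c$, with probability at least $1-2N^{-10}$, every update satisfies
> $$s_1(X+\Delta)\le\Lambda_r(\|\Delta\|)+C\varepsilon,$$
> where $C,c$ are absolute constants. Conversely, for fixed $r$ and $\theta>\theta_r$, an $r$-round rule with $S=r$ computes a rank-one update of norm $\theta$ such that $s_1(X+\Delta)\to\Lambda_r(\theta)>2$ in probability.

The proof is in Appendix F. One round gives the classical values $\theta_1=1$ and $\Lambda_1(\theta)=\theta+1/\theta$ for $\theta>1$. After that, $\theta_2\approx0.382$, $\theta_3\approx0.198$, and $\theta_r\sim\pi^2/(4r^2)$. Using $o(N)$ vectors per round does no better than using one on each side.

**A Bound on the BBP Time.** An SGD step uses two rounds, one forward and one backward. After a fixed number $T$ of steps with $n_B=o(N)$, a hidden layer therefore has no separated upper outlier unless
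$$\|Y^\ell(T)-Y^\ell(0)\|>4\sigma\sin^2\frac{\pi}{8T+2}.$$

## 5 Discussion

The outlier equation of [1] follows from causality and Gaussian initialization alone. Its response functions can be measured from overlaps on one run, and it remains accurate up to the largest rank possible for general rules. The same description constrains what training can do: the normalized response is nearly a nilpotent contraction, and the extremal such matrix sets the escape threshold.

**Limitations.** When the number of steps grows with $N$, Result 1 uses empirical order parameters, and we do not prove that they have a deterministic limit. We treat only causal dependence, which is the case in the applications of [1]. We do not describe the deformed bulk at extensive rank.

Some assumption on the entries is necessary for arbitrary rules. With $\pm1$ entries, one product with $(1,2,4,\dots)$ reveals the whole matrix. The next round can then use its top singular vectors, and Result 4 fails.

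## References

[1] C. Lauditi, C. Pehlevan, B. Bordelon. Spectral dynamics in deep networks: feature learning, outlier escape, and learning rate transfer. arXiv:2605.07870.

[2] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.

[3] F. Benaych-Georges, R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 2012.

[4] J. Huang. Mesoscopic perturbations of large random matrices. arXiv:1412.4193.

[5] Y. Shmalo. Mesoscopic rectangular spikes under subspace local laws: outlier values and singular subspaces. arXiv:2608.19594.

[6] Forner, Maloney, Rosenow. BBP phase transition for an extensive number of outliers. arXiv:2511.18501.

[7] A. Montanari, Z. Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434.

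[8] F. Coeurdoux, G. Ferré, J.-P. Bouchaud. Random matrix theory of early-stopped gradient flow: a transient BBP scenario. arXiv:2604.18450.

[9] C. Park, D. Bocchi, F. D'Amico, B. Lucini, G. Aarts. Spectral phase transitions and trainability in neural network learning dynamics. arXiv:2606.28486.

[10] B. Bordelon, C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. arXiv:2205.09653.

[11] G. Yang. Tensor Programs III: neural matrix laws. arXiv:2009.10685. G. Yang, E. Hu. Tensor Programs IV: feature learning in infinite-width neural networks. *ICML*, 2021.

[12] Q. Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061.

[13] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014. M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

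[14] G. Li, Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.

[15] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221.

[16] I. Dumitriu, A. Edelman. Matrix models for beta ensembles. *J. Math. Phys.*, 2002. A. Bloemendal, B. Virág. Limits of spiked random matrices II. *Ann. Probab.*, 2016.

[17] U. Haagerup, P. de la Harpe. The numerical radius of a nilpotent operator on a Hilbert space. *Proc. AMS*, 1992.

[18] D. Voiculescu, K. Dykema, A. Nica. *Free Random Variables*. AMS, 1992.

[19] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[20] Z. D. Bai, Y. Q. Yin. Convergence to the semicircle law. *Ann. Probab.*, 1988.

[21] Z. D. Bai, Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.*, 1993.

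## A The Response and the Determinant

We prove Lemma 1. Write
$$\mathcal T=\operatorname{diag}(\Gamma,\Phi),\qquad O=\operatorname{diag}(U,V),\qquad K=\begin{pmatrix}0&K^g\\K^\phi&0\end{pmatrix}.$$
Then $\mathcal T=O\mathsf T$ with $\mathsf T$ block diagonal, and $\mathcal C=\mathsf T^\top\mathsf T$. When the indices are listed in time order, $\mathsf T$ is upper triangular and $K$ is strictly lower triangular. Causality of $\mathcal R$ also means strict lower triangularity. By (1), $O^\top\widehat XO=K+K^\top$.

**Existence and uniqueness.** Equation (4) reads
$$\mathsf T^\top(K+K^\top)\mathsf T=\mathcal R\mathcal C+\mathcal C\mathcal R^\top.$$
Multiply by $\mathsf T^{-\top}$ on the left and $\mathsf T^{-1}$ on the right, and compare strictly lower triangular parts. The unique causal solution is $\mathcal R=\mathsf T^\top K\mathsf T^{-\top}$. It depends continuously on $\mathcal C\succ0$ and $\Gamma^\top X\Phi$.

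**Factorization of $B$.** Expanding the product gives
$$B=B_0-O^\top\widehat\Delta O,\qquad B_0=(M^{-1}-K^\top)M(M^{-1}-K). \tag{8}$$
By triangularity, $\det B_0=\mu^S$. Since $\mathsf T$ commutes with $M$, we have $\mathsf T^\top B_0^{-1}\mathsf T=H$. For $\Delta=\Gamma\Phi^\top$ we have $O^\top\widehat\Delta O=\mathsf T\widehat I\mathsf T^\top$, and hence
$$\det B=\mu^S\det(I-\widehat IH). \tag{9}$$

**Reduction of $A$.** This step holds for any $\mathcal C$ and any causal $\mathcal R$. Let $A$ act on $(c_0,\rho_0,c_1,\rho_1)$, and set
$$c=(c_1,c_0),\qquad w=(c_0+a_0\rho_0,\ c_1+a_1\rho_1),\qquad \mathcal N=\operatorname{diag}\big((1-a_0\mathcal G)I,\ \mathcal G^{-1}I\big).$$
Block rows 3 and 1 become $(\mathcal N-\mathcal R)c-\mathcal Cw$. Rows 4 and 2, multiplied by $a_1$ and $a_0$, become $\mathcal N(\widehat Iw-c)-\widehat I\mathcal R^\top w$.

Eliminate $c$, noting that $\widehat I\mathcal R^\top$ is block diagonal and commutes with $\mathcal N$. Up to a constant factor, $\det A$ equals
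$$\det\mathcal N\cdot\det\big[(\mathcal N-\mathcal R)\widehat I(\mathcal N-\mathcal R^\top)\mathcal N^{-1}-\mathcal C\big].$$
By triangularity, this gives $\det A=(\det\mathcal N)^2\det(I-\widehat IH_{\mathcal N})$, where $H_{\mathcal N}$ is (6) with $\mathcal N$ in place of $M^{-1}$. The constant is fixed by taking $\mathcal C=\mathcal R=0$.

Finally, let $D_s=\operatorname{diag}(s^{-1/2}I,s^{1/2}I)$. Then
$$\mathcal N=D_sM^{-1}D_s,\qquad D_s\mathcal RD_s=\mathcal R,\qquad D_s\widehat ID_s=\widehat I.$$
Thus $H_{\mathcal N}=D_s^{-1}HD_s^{-1}$, and
$$\det A(s^2)=\mu^{2S}\det(I-\widehat IH). \tag{10}$$
Together, (9) and (10) prove the lemma. ∎

## B Two Gaussian Estimates

We use two standard facts.

**Conditioning [13].** Suppose orthonormal left vectors $u$ and orthonormal right vectors $v$ are chosen causally. Condition on the side information and on the products $X^\top u$, $Xv$ seen so far. Let $P,Q$ project onto the complements of the chosen vectors. Then $X-PXQ$ is known, and $PXQ$ has i.i.d. $\mathcal N(0,\sigma^2/N_1)$ entries in any known orthonormal bases of the complements.

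This follows by induction. After a known rotation, each new product reveals exactly one row or column of the remaining block. The fact applies to the Gram–Schmidt vectors of a causal rule, since their products determine those of the original vectors.

**Extreme singular values [19].** With probability at least $1-2e^{-t^2/2}$, all singular values of an $n_1\times n_0$ standard Gaussian matrix lie in
$$\big[\,|\sqrt{n_1}-\sqrt{n_0}|-t,\ \sqrt{n_1}+\sqrt{n_0}+t\,\big]. \tag{11}$$
By Jensen's inequality and Gaussian concentration, the upper bound persists if a fixed set of entries is replaced by zero. We always take $t$ to be a large multiple of $\sqrt{\log N}$.

From now on, $P=I-UU^\top$ and $Q=I-VV^\top$.

### B.1 The response determines the coupling to the bulk

**Lemma 3.** If $\varepsilon\le c$, then with probability at least $1-N^{-11}$,
$$\|V^\top X^\top PXV+K^{g\top}K^g-a_1I\|\le C\varepsilon,$$
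$$\|U^\top XQX^\top U+K^{\phi\top}K^\phi-a_0I\|\le C\varepsilon.$$

*Proof.* Let $P^{(j)}$ project off the $u$'s that precede $v_j$. Let $\Xi$ have columns $P^{(j)}Xv_j$. Then $U^\top\Xi=K^g$ and $P\Xi=PXV$. The first matrix in the lemma is therefore $\Xi^\top\Xi-a_1I$.

Given the past, column $j$ of $\Xi$ has law $\mathcal N(0,\sigma^2P^{(j)}/N_1)$. Take vectors $\zeta_j\sim\mathcal N(0,\sigma^2I/N_1)$, independent of each other and of everything else. Let $\Xi'$ have columns $(I-P^{(j)})\zeta_j$.

Given the past and the earlier $\zeta$'s, each column of $\Xi+\Xi'$ has law $\mathcal N(0,\sigma^2I/N_1)$. So $\Xi+\Xi'$ is an i.i.d. Gaussian matrix of size $N_1\times S$. By (11), its singular values are $\sqrt{a_1}+O(\varepsilon)$.

The columns of $\Xi'$ lie in the range of $U$. Given $U$, the matrix $U^\top\Xi'$ is an $S\times S$ Gaussian matrix with a fixed set of entries replaced by zero. Hence $\|\Xi'\|\le C\varepsilon$, and the singular values of $\Xi$ are $\sqrt{a_1}+O(\varepsilon)$. Exchanging the two sides proves the second bound. ∎

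### B.2 A resolvent bound up to the edge

Near an edge, the derivative of $M(s)$ is unbounded. We therefore express the error as a shift of $s$. Below, the block sizes of $M$ are those of the space on which it acts.

**Lemma 4.** Let $Z$ be $(N_1-S)\times(N_0-S)$, with i.i.d. $\mathcal N(0,\sigma^2/N_1)$ entries. Fix left and right frames $U_0,V_0$, each with $d\ge1$ orthonormal columns. Suppose
$$\delta=\sqrt{(d+\log N)/N}+S/N\le c.$$
With probability at least $1-N^{-11}$, all singular values of $Z$ lie within $C_0\delta$ of $\mathcal I$, and
$$w^\top M(s+C_0\delta)w\ \le\ w^\top(s-\widehat Z)^{-1}w\ \le\ w^\top M(s-C_0\delta)w$$
for all $w\in\operatorname{ran}U_0\oplus\operatorname{ran}V_0$ and all real $s$ with $\operatorname{dist}(s,\Sigma)>2C_0\delta$.

*Proof.* The first assertion follows from (11).

*Tridiagonalization.* Put $p=\lceil1/\delta\rceil$. Let $P_j$ and $Q_j$ project off $U_0,\dots,U_j$ and $V_0,\dots,V_j$. For $j<p$, define the next frames by the polar decompositions
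$$P_jZV_j=U_{j+1}F_j,\qquad Q_jZ^\top U_j=V_{j+1}F_j'.$$
By conditioning, the two left-hand sides and $U_j^\top ZV_j$ are Gaussian matrices given the earlier steps. Since $(S+(p+1)d)/N=O(\delta)$, (11) and a union bound give
$$\|U_j^\top ZV_j\|+\|F_j-\sqrt{a_1}I\|+\|F'_j-\sqrt{a_0}I\|\le C\delta\qquad(j<p).$$
Call $\operatorname{ran}U_j\oplus\operatorname{ran}V_j$ block $j$. By construction and symmetry, $\widehat Z$ maps each block $j<p$ into blocks $j-1,j,j+1$.

Identify blocks $0,\dots,p$ with the first blocks of $\ell^2(\mathbb N)\otimes\mathbb R^{2d}$. Let $\mathcal J$ be the infinite block tridiagonal operator with zero diagonal and with $F_j=\sqrt{a_1}I$, $F_j'=\sqrt{a_0}I$ for all $j$. It is a direct sum of half-line Jacobi matrices with alternating weights. Their continued fractions are the equations for $m_0$ and $m_1$. Hence $(s-\mathcal J)^{-1}$ compresses to $M(s)$ on block $0$. That block is cyclic, so $\operatorname{spec}\mathcal J\subset\Sigma$.

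Let $\rho$ multiply block $j\le p$ by $1-j/p$, and vanish on the rest of the space. For a suitable $C_1$,
$$\|[\widehat Z,\rho]\|\le C_1\delta,\qquad\|(\widehat Z-\mathcal J)\rho\|\le C_1\delta,$$
and $\operatorname{spec}\widehat Z$ lies within $C_1\delta$ of $\Sigma$. Take $C_0=4C_1$.

*Comparison.* Fix $w\ne0$ and $s$ as in the statement. Put $\psi=(s-\widehat Z)^{-1}w$ and $q=w^\top\psi$, and suppose first that $q\ne0$. Since $\rho w=w$,
$$(s-\widehat Z)(1-\rho)\psi=[\widehat Z,\rho]\psi.$$
It follows that $\|(1-\rho)\psi\|\le\|\psi\|/2$. Using also $w^\top\rho\psi=q$, we obtain
$$\big\|(s-\mathcal J-ww^\top/q)\rho\psi\big\|\le2C_1\delta\|\psi\|\le C_0\delta\|\rho\psi\|.$$
So the self-adjoint operator $\mathcal J+ww^\top/q$ has a spectral point $s'$ within $C_0\delta$ of $s$. As $s'\notin\Sigma$, the rank-one resolvent formula gives $w^\top M(s')w=q$. The claim follows because $M$ is decreasing on each gap of $\Sigma$.

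For fixed $w$, the equation $q=0$ holds only at isolated values of $s$. Continuity covers these values. ∎

## C Proof of Result 1

**Schur complement.** Condition on the side information and all the products. The block $PYQ=PXQ$ is then a Gaussian matrix $Z$ as in Lemma 4. In bases adapted to the range of $O$ and its complement,
$$\widehat Y=\begin{pmatrix}\widehat E&\mathcal L^\top\\\mathcal L&\widehat Z\end{pmatrix},\qquad \mathcal L(b_1,b_0)=(PXVb_0,\ QX^\top Ub_1).$$
The matrix $\mathcal L$ is known under the conditioning. Neither $\mathcal L$ nor $Z$ depends on the update.

Apply Lemma 4 with $d=S$ to frames containing the ranges of $PXV$ and $QX^\top U$. Here $\delta\le2\varepsilon$. We work on this event and that of Lemma 3. Define
$$B_{\rm ex}(s)=s-\widehat E-\mathcal L^\top(s-\widehat Z)^{-1}\mathcal L,\qquad \widetilde B(s)=s-\widehat E-\mathcal L^\top M(s)\mathcal L.$$
Lemma 4 gives
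$$\widetilde B(s-C_0\delta)\preceq B_{\rm ex}(s)\preceq\widetilde B(s+C_0\delta). \tag{12}$$

**Passing to the response.** By the equations for $m_0$ and $m_1$, the diagonal blocks of $B$ are
$$s-m_0(a_0-K^{\phi\top}K^\phi)\qquad\text{and}\qquad s-m_1(a_1-K^{g\top}K^g).$$
Lemma 3 therefore gives $B-\widetilde B=\operatorname{diag}(m_0E_0,m_1E_1)$, where $E_0,E_1$ do not depend on $s$ and have norm $O(\varepsilon)$.

Suppose $s\ge\kappa/2$ and $\operatorname{dist}(s,\mathcal I)\ge\varepsilon$. By (2), the $m_i$ are bounded there and have only square-root singularities at the edges, so $|m_i'|=O(\varepsilon^{-1/2})$. Since $\widetilde B'\succeq I$, for small $c$ we get
$$\|B-\widetilde B\|=O(\varepsilon),\qquad B'\succeq\tfrac12I. \tag{13}$$
Combining (12) and (13), for a large enough $C$ and all $s$ as in (b),
$$B(s-C\varepsilon)\preceq B_{\rm ex}(s)\preceq B(s+C\varepsilon). \tag{14}$$

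**Part (b).** Let $n_-$ denote the number of negative eigenvalues. Inertia is additive under Schur complements, so
$$\#\{k:s_k(Y)>s\}=n_-(s-\widehat Y)=n_-(s-\widehat Z)+n_-(B_{\rm ex}(s)).$$
The first term on the right is $0$ above the bulk and $\min(N_0,N_1)-S$ below it. Now (14) gives the two inequalities.

By (13), each analytic eigenvalue branch of $B$ crosses zero with positive derivative. Thus the order of a zero of $\det B$ equals the drop in $n$.

**Part (a).** Since $B(s)\succ0$ for large $s$, we have $n(s)=\#\{k:\lambda_k>s\}$ for $s\ge s_++\varepsilon$. The upper inequality in (b), at $s=\lambda_k+2C\varepsilon$, gives $s_k(Y)\le\lambda_k+2C\varepsilon$.

If $\lambda_k>s_++3C\varepsilon$, the lower inequality gives $s_k(Y)\ge\lambda_k-C\varepsilon$. Otherwise $s_+\ge\lambda_k-3C\varepsilon$, which suffices.

**Part (c).** In the adapted basis, the unit eigenvector $(\psi_1,\psi_0)/\sqrt2$ of $\widehat Y$ is $(b,(s-\widehat Z)^{-1}\mathcal Lb)$. Therefore
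$$B_{\rm ex}(s)b=0,\qquad b^\top B_{\rm ex}'(s)b=1.$$
On $[s-\kappa,s+\kappa]$, the difference $B_{\rm ex}-B$ is $O(\varepsilon)$ by (14). Its second derivative is bounded, since $\mathcal L$ and $K$ are bounded by Lemma 3. A difference quotient with step $\sqrt\varepsilon$ then gives $\|B_{\rm ex}'(s)-B'(s)\|=O(\sqrt\varepsilon)$. This proves (c).

**Sharpness.** Fix $V$ and compute $XV$. Then choose $U$ orthogonal to the range of $XV$. Take $\Gamma=\sqrt2U$ and $\Phi=\sqrt2V$. We have $K=0$ and $E=2I$, so $\lambda_1=5/2$, where $m(5/2)=1/2$.

Let $e$ be a top right singular vector of $XV$. Set $b=(e,e)$ and $w=\mathcal Lb=(XVe,QX^\top Ue)$. Let $\delta$ be as in Lemma 4 with $d=1$. With probability tending to one,
$$\|XVe\|^2\ge1+\sqrt{S/N},\qquad\|QX^\top Ue\|^2\ge1-C\delta.$$
The first bound follows, along subsequences, from the MP law if $S/N$ has a positive limit. If $S/N\to0$, it follows from the semicircle law on $[-2,2]$ for $\sqrt{N/S}\,(V^\top X^\top XV-I)$ [20]. The second bound holds because $Ue$ is determined by $XV$, which is independent of $XQ$.

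Apply Lemma 4 with $d=1$, at $s=5/2+h$ with $0\le h\le1$. It gives
$$b^\top B_{\rm ex}(s)b\le2s-4-m(s+C_0\delta)\|w\|^2\le C(h+\delta)-\tfrac12\sqrt{S/N}.$$
For $\log N\ll S\le c_0N$, we have $\delta\le(\sqrt{c_0}+o(1))\sqrt{S/N}$. If $c_0$ is small, the right side is negative at $h=c_0\sqrt{S/N}$. Hence $s_1(Y)>5/2+h$. ∎

## D Proof of Result 2

Put $H_N(s)=\mathcal T^\top(s-\widehat X)^{-1}\mathcal T$. We first show that $H_N(s)\to H(s)$ in probability for real $s>s_+$.

**Invertible correlations.** Stein's lemma applied to (5) gives
$$\mathbb E\,g\chi^\top=a_1R^gC^\phi+a_0C^gR^{\phi\top}.$$
So the DMFT response, which is causal, solves the limit of (4). By the continuity shown in Appendix A, the empirical response converges to it.

For $\Delta=0$, we have $H_N=\mathsf T^\top B_{\rm ex}^{-1}\mathsf T$, and $B_{\rm ex}-B_0\to0$ by (14). The inverse $B_0^{-1}$ is bounded, because $K$ is bounded, strictly triangular and of fixed size. Since $\mathsf T^\top B_0^{-1}\mathsf T$ is (6) evaluated at the empirical quantities, $H_N\to H$.

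**Singular correlations.** Add $\tau$ times a fresh standard Gaussian vector to each $\phi(t)$ and $g(t)$ when it is created. For $\tau>0$, this is a smooth program with positive definite limiting correlations.

Run the perturbed and original programs together. Each single-site variable is a $C^1$ function, with polynomially bounded gradient, of finitely many Gaussians and previously computed constants. The covariances of those Gaussians are also previously computed constants. By induction and dominated convergence, all limiting moments and responses are continuous in $\tau$.

As $\tau\to0$, it follows that $H^\tau\to H$ and $\lim_N\|\mathcal T^\tau-\mathcal T\|_F\to0$. The resolvent is bounded, so again $H_N\to H$.

**Counting zeros.** By (11), $H_N$ is locally bounded on the connected set $\mathbb C\setminus\Sigma$, with probability tending to one. Vitali's theorem, applied along almost surely convergent subsequences, makes the convergence locally uniform there. The determinant lemma gives
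$$\frac{\det(s-\widehat Y)}{\det(s-\widehat X)}=\det(I-\widehat\Theta H_N(s))\longrightarrow\mathcal D(s).$$
Since $\mathcal D(\infty)=1$, the limit is not identically zero. The eigenvalues of $\widehat Y$ are real, so Hurwitz's theorem gives the stated count. The identity with $\det A$ is (10).

**Sub-Gaussian entries.** We use [12, Theorem 2.2]. It concerns a fixed number of iterations
$$z^t=\mathsf A\,\mathsf F_t(z^{<t})+\mathsf G_t(z^{<t})$$
with row-wise Lipschitz maps. The matrix $\mathsf A$ is symmetric, with independent centered sub-Gaussian entries of scale $N^{-1/2}$. For two such ensembles with matching entry variances, averages of pseudo-Lipschitz functions of the iterates differ by $o(1)$ in probability. The maps and test functions may depend on the row, and their constants may grow logarithmically in $N$.

Condition on the side information and take $\mathsf A=\widehat X$. For each $k$, the entries of $\mathcal T^\top\widehat X^k\mathcal T$ are averages of this kind, so they agree asymptotically with their Gaussian counterparts.

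By [21], the extreme singular values of $X$ still converge to $s_\pm$. Approximating $\lambda\mapsto(s-\lambda)^{-1}$ by polynomials on a real neighborhood of $\Sigma$ gives $H_N\to H$. The zero count follows as before. ∎

## E Networks

**Proof of Lemma 2.** Treat the data and all other initial weights as side information, and let $X=Y^\ell(0)$. By induction on $t$ and (7), the matrix $Y^\ell(t)-X$ is known from the earlier products. A step therefore uses $X$ only through $X\varphi(h^\ell)$ and then $X^\top g^{\ell+1}$, once per example. Its increment is a combination of outer products of these same vectors.

In a linear network, propagating the $n_{\rm out}$ readout vectors backward determines the end-to-end map, and hence all residuals. Propagating the $n_{\rm out}$ residual-weighted input averages forward then determines the increments. ∎

**Proof of Result 3.** Identify each minibatch with its empirical measure, and use the 1-Wasserstein distance. Index all network quantities by $\pi=(\mathcal B,\text{one example})$. This index set is totally bounded.

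Measure vectors, including the columns of $W^0$, by $\|q\|_N=\|q\|/\sqrt N$. Measure hidden matrices in operator norm. Call a family $q(\pi)$ *regular* if it has two properties:

1. With probability tending to one, it is bounded by a constant, uniformly in $\pi$.
2. For each $\beta>0$ there is $\delta>0$ such that, with probability tending to one, $q(\pi)$ and $q(\pi')$ are within $\beta$ whenever $\pi$ and $\pi'$ are within $\delta$.

The initial weights are regular. Regularity is preserved by sums, scalar and matrix-vector products, normalized inner and outer products, and Lipschitz entrywise maps. It is also preserved by minibatch averages, as one sees by coupling two nearby empirical measures.

The only other operation in training is $\varphi'(h)\odot z$. Suppose $h$ and $z$ are regular, and fix $\beta>0$. Choose a finite net of indices that approximates every $z(\pi)$ to within $\beta$.

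Each net point defines a fixed smooth program, so the empirical fourth moment of its $z$ converges. The map $z\mapsto(|z|-b)_+$ is 1-Lipschitz. Hence, for a large constant $b$, with probability tending to one,
$$\sup_\pi\|z\,\mathbf 1_{|z|>2b}\|_N\le2\sup_\pi\|(|z|-b)_+\|_N\le4\beta.$$
For the values $(h,z)$ and $(\tilde h,\tilde z)$ at any two indices, this gives
$$\|\varphi'(h)\odot z-\varphi'(\tilde h)\odot\tilde z\|_N\le C\big(\|z-\tilde z\|_N+b\|h-\tilde h\|_N+\beta\big).$$
So the product is regular. By induction over the finitely many operations, $Y^\ell(T)$ is regular.

For each fixed $\mathcal B$, Result 2 and the bound on $\|Y^\ell(T)\|$ give the claimed convergence, uniformly in $k$. By Weyl's inequality and regularity, the singular values are asymptotically equicontinuous in $\mathcal B$, uniformly in $k$. Their limits $\lambda_k^{\mathcal B}$ inherit this equicontinuity. A finite net of batch sequences makes the convergence uniform in $\mathcal B$. ∎

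## F Proof of Result 4

**The extremal matrix.** Since $s=m+1/m$ and $J^\top J=I-e_re_r^\top$,
$$sI-J-J^\top-me_re_r^\top=m^{-1}(I-mJ)^\top(I-mJ). \tag{15}$$
As $m$ is decreasing, $F_r(s')\ge F_r(s)+s'-s$ for $s'\ge s$.

At $s=2$, the vector $(\sin\frac{j\pi}{2r+1})_{j\le r}$ is an eigenvector of (15), with eigenvalue $2-2\cos\frac\pi{2r+1}=\theta_r$. Its entries are positive, so $F_r(2)=\theta_r$ by Perron–Frobenius.

**The response is nearly a nilpotent contraction.** Within each round, list the $\phi$'s first. This preserves causality and leaves $U,V$ unchanged. The entries of $K$ within one round then form a conditionally Gaussian block of size at most $S\times S$. There are at most $2S$ nonempty rounds, so by (11) all these blocks have norm $O(\varepsilon)$ with probability at least $1-N^{-10}$.

Deleting them leaves a strictly block triangular matrix with $r$ blocks. Lemma 3 gives $\|K\|\le1+C\varepsilon$. After rescaling, we obtain $K_*$ with
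$$\|K-K_*\|\le C\varepsilon,\qquad\|K_*\|\le1,\qquad K_*^r=0.$$

**Upper bound.** Following [17], put $D_*=(I-K_*^\top K_*)^{1/2}$ and
$$\iota w=(D_*w,\ D_*K_*w,\ \dots,\ D_*K_*^{r-1}w).$$
The squared norms telescope, so $\iota$ is an isometry. Moreover $\iota K_*=(J^\top\otimes I)\iota$. By (15),
$$m^{-1}\|(I-mK_*)w\|^2=m^{-1}\|((I-mJ^\top)\otimes I)\iota w\|^2\ge F_r(s)\|w\|^2.$$
By (8), $B_0=m^{-1}I-K-K^\top+mK^\top K$, with $0<m\le1$. Replacing $K$ by $K_*$ changes this by $O(\varepsilon)$. Hence
$$B(s)\succeq\big(F_r(s)-\|\Delta\|-C\varepsilon\big)I.$$
The right side is positive for $s>\Lambda_r(\|\Delta\|)+C\varepsilon$. Result 1(a) now gives the bound.

**Attainment.** Start from fixed unit vectors $u_1,v_1$. Let $u_{t+1}$ be the normalized component of $Xv_t$ orthogonal to $u_1,\dots,u_t$. Define $v_{t+1}$ from $X^\top u_t$ in the same way. Round $t$ consists of $v_t$ and $u_t$.

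This is the recursion in Lemma 4 with $d=1$, so $K^g\to J$ and $K^\phi\to J$ in probability. Let $b$ be a unit bottom eigenvector of (15) at $s=\Lambda_r(\theta)$, and set
$$\Delta=\theta\,(Ub)(Vb)^\top.$$
The quadratic form of $B(s)$ at $(b,b)/\sqrt2$ converges to
$$b^\top\big(sI-J-J^\top-m(s)e_re_r^\top\big)b-\theta .$$
This expression is strictly increasing in $s$ and vanishes at $\Lambda_r(\theta)$. It is therefore negative for each $s\in(2,\Lambda_r(\theta))$. By Result 1(b), $s_1(Y)\ge\Lambda_r(\theta)-o(1)$ in probability, which matches the upper bound. ∎
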